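\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf A Square-Root Law for Message Length and Welfare\\ in Distributed Multicast Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed mechanism, an agent's rate and tax depend only on her own message and those of her neighbors in a message tree. Heydaribeni and Anastasopoulos implemented the optimal multicast allocation in this way with $O(NL)$ real numbers for $N$ agents and $L$ links, assuming that on each link every group has a leader adjacent to its other members. We ask how many bits are needed if every pure Nash equilibrium only has to be feasible and retain a fraction $\rho$ of the optimal welfare. Suppose that the optimal welfare is known to lie in $[1,2^N]$. For $\rho\le 1/19$, an average of $O(\rho^2N\log(1/\rho)+\log N)$ bits per agent suffices on every network and every tree, whatever the number of links. Conversely, $\rho^2N/98-2$ bits per agent can be necessary with a single link. Hence the worst-case efficiency attainable with $b$ bits per agent is $\sqrt{b/N}$, up to a factor $O(\sqrt{\log(2N/b)})$, for $b$ between a constant multiple of $\log N$ and $N$. With group leaders and $\rho\le1/27$, the worst-case requirement becomes $\min\{\rho L,\rho^2N\}$ bits per agent, up to a factor $O(\log N)$ and an additive $O(\log N)$.
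\end{abstract}

\noindent\textbf{Keywords:} mechanism design, multicast, communication lower bounds, Nash equilibrium

\section{Introduction}

The receivers in a multicast network know what a data rate is worth to them, and the operator does not. Taxes can lead them to an efficient allocation, but only if enough information travels between them. When each receiver talks to a few neighbors, she has to carry information about distant receivers as well as about herself. Message length then decides whether a mechanism can be used in a large network.

Heydaribeni and Anastasopoulos~\cite{HA18} designed a mechanism of this kind whose Nash equilibria (NE) all yield the optimal rates. Its total message dimension is linear in the number $N$ of agents, compared with the quadratic dimension in~\cite{SA17}. This comes with two qualifications. The dimension is also proportional to the number $L$ of links. Moreover, the members of a group who share a link must form a star in the message tree. Both qualifications remain in the later treatment~\cite{HA19}. One may hope to remove them by settling for part of the optimal welfare.

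We determine the worst-case extent to which this is possible, up to logarithmic terms. We count bits, and we call a mechanism $\rho$-efficient if it has a pure NE and all its pure NE are feasible and retain a fraction $\rho$ of the optimum. For this overview, suppose that the optimum is known to lie in $[1,2^N]$.
\begin{enumerate}
\item[(a)] For $\rho\le1/19$, every network and message tree admit a $\rho$-efficient mechanism with an average of $O(\rho^2N\log(1/\rho)+\log N)$ bits per agent. It is individually rational at NE and weakly budget balanced. The bound does not involve $L$ (Theorem~\ref{upper}).
\item[(b)] Without the star condition, one link can force $\rho^2N^2/98-2N$ bits in total. For groups of a fixed size $G$, any fixed efficiency above $1/G$ can require $\Omega(N^2)$ bits, although a fraction $1/G$ of the optimum survives when multicast sharing is not used at all (Theorem~\ref{single}).
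\item[(c)] On some networks with exponentially many links, an agent must read $\Omega(\rho^2N)-O(\log N)$ bits even if the designer chooses the message graph (Theorem~\ref{anygraph}).
\item[(d)] Under the assumptions of~\cite{HA18} and for $\rho\le1/27$, the worst-case requirement per agent is $\min\{\rho L,\rho^2N\}$ up to logarithmic terms (Theorem~\ref{leaders}). For $L\le N$, a factor of order $L$ is therefore unavoidable at any fixed efficiency.
\end{enumerate}

The closest lower bounds concern other models. Marschak and Reichelstein~\cite{MR98} count the real variables that members of an organization exchange to reach exact goals. Nisan and Segal~\cite{NS06} relate the communication needed for efficiency to supporting prices, and Feigenbaum et al.~\cite{FKSS03} bound the communication of strategyproof multicast cost sharing. Cummings et al.~\cite{CLRRW} let an informed coordinator broadcast to obedient agents. They give protocols whose length scales with the number of coupling constraints, and a lower bound of $\Omega(\rho^4N)$ bits for approximate matching. We know of no earlier tradeoff between welfare and message length for the model of~\cite{HA18}.

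Several of our tools are borrowed. Local certificates and the gluing of labelings come from proof labeling schemes~\cite{KKP10}. Bad equilibria are removed by a modulo game, as in~\cite{Saijo88}. Inequality~\eqref{pf} characterizes proportional fairness~\cite{Kelly97} and is a form of Lozanovskii's factorization~\cite{Loz69}. The instances in Theorem~\ref{single} adapt multiparty set disjointness~\cite{AMS99}, in particular the variant that Kamath, Price and Woodruff~\cite{KPW21} used for deterministic streaming. Those in Theorem~\ref{leaders}(b) adapt the multiparty equality problems of Chakrabarti and Kale~\cite{CK16}. Theorem~\ref{anygraph} counts subfamilies of nearly disjoint sets, as is done for sketches of valuations~\cite{BDFKNR12}. A tradeoff of the same shape as (a) appears in Barvinok's approximation of convex bodies by polytopes~\cite{Bar14}, which we do not use. The main new construction is a short local certificate of both feasibility and approximate optimality, for any feasible set of the model and any concave valuations in it.

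Section~\ref{model} fixes the model. Section~\ref{mech} builds the mechanism and Section~\ref{props} analyzes it. Section~\ref{lower} gives the lower bounds (b) and (c), Section~\ref{assume} treats the assumptions of~\cite{HA18}, and Section~\ref{concl} discusses what remains open. All lemmas are proved in the Appendix.

\section{Model}\label{model}

We use the network model of~\cite{HA18}. The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are partitioned into groups. Each agent uses a nonempty set of links, and link $l$ has capacity $c^l>0$. Let $\mathcal K^l$ be the set of groups present on link $l$, and $\mathcal G_k^l$ the members of group $k$ who use it. The feasible set is
\begin{equation}
P=\Big\{x\in\mathbb R_+^N:\ \sum_{k\in\mathcal K^l}\max_{i\in\mathcal G_k^l}x_i\le c^l\ \text{ for every link } l\Big\}.
\end{equation}
It is compact, convex and downward closed in $\mathbb R_+^N$, and it contains a positive vector. We write $h(p)=\max_{y\in P}p\cdot y$. A network is \emph{unicast} if all its groups are singletons. Our lower-bound examples have at least two groups on every link, as~\cite{HA18} requires.

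Agent $i$ has a private valuation $v_i$ that is increasing, strictly concave and twice continuously differentiable on $\mathbb R_+$. We normalize $v_i(0)=0$, so that $xv_i'(x)\le v_i(x)$ and $v_i(\tau x)\ge\tau v_i(x)$ for $\tau\in[0,1]$. Let
\[
W(x)=\sum_i v_i(x_i),\qquad W^*=\max_{x\in P}W(x).
\]
Our taxes take finitely many values, so we give the designer a rough idea of the monetary scale. A number $R\ge2N$ is known, and $v$ is \emph{admissible} if $1\le W^*\le R$. The upper bounds depend on $R$ only through $\log\log R$, and the lower bounds hold already for $R=2N$. Logarithms are binary, and implied constants are absolute unless stated otherwise.

\subsection{Message Network}

The message graph is a tree on $\mathcal N$, except in Theorem~\ref{anygraph}. Agent $i$ has degree $d_i$, and $\mathcal N[i]$ consists of $i$ and her neighbors. A \emph{mechanism} gives agent $i$ a finite message set $\mathcal M_i$, a rate $\hat x_i(m)\ge0$ and a tax $\hat t_i(m)$. The last two depend only on $(m_j)_{j\in\mathcal N[i]}$. Her utility is $v_i(\hat x_i(m))-\hat t_i(m)$. The mechanism may depend in any way on the network, the graph and $R$. Its message lengths are
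\[
b_i=\lceil\log|\mathcal M_i|\rceil,\qquad B=\sum_i b_i .
\]
As in~\cite{HA18}, equilibria are in pure strategies and feasibility is required only at equilibrium. For $0<\rho\le1$, a mechanism is \emph{$\rho$-efficient} if, for every admissible $v$, a NE exists and every NE $m$ satisfies
\[
\hat x(m)\in P\qquad\text{and}\qquad W(\hat x(m))\ge\rho W^*.
\]

We count bits because a finite message can be written as one real number, so dimension alone does not measure the cost of an approximate goal. Our lower bounds say nothing about real messages of unlimited precision. Real messages of finite precision are discussed in Section~\ref{concl}.

\section{Distributed Mechanism}\label{mech}

The agents jointly quote a certificate showing that the rates are feasible and not far from optimal. We first turn any such certificate into a game, and then construct a short one.

\subsection{Message Components}

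A \emph{scheme} consists of the following.
\begin{itemize}
\item Finitely many variables with finite ranges. Each is \emph{held} by a connected set of agents.
\item Constraints. Each is \emph{checked} by an agent who holds all the variables in it.
\item For each agent $i$, a neighbor $\Phi(i)$ and an \emph{offer} $(x_i,t_i,p_i)$ with $x_i>0$ and $t_i,p_i\ge0$. The offer is a function of the variables held by $\Phi(i)$.
\end{itemize}
A \emph{certificate} is an assignment of the variables that meets all constraints. The scheme is \emph{$\alpha$-sound} if every certificate satisfies
\begin{equation}\label{sound}
x\in P\qquad\text{and}\qquad h(p)\le\alpha\sum_i t_i .
\end{equation}
It is \emph{complete} if, for every admissible $v$, some certificate satisfies
\begin{equation}\label{complete}
t_i\le v_i(x_i)\qquad\text{and}\qquad p_i\ge v_i'(x_i)\qquad\text{for all } i .
\end{equation}

Given a scheme, agent $i$ quotes $m_i=(\xi_i,o_i,e_i^{\uparrow},e_i^{\downarrow})$. Here $\xi_i$ lists her copies of the variables she holds, and it ranges over the lists that meet the constraints she checks. The component $o_i\in\{0,1,2\}$ declines, accepts or doubles her offer. The last two components are bits.

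\subsection{Allocation and Tax Functions}

Agent $i$'s offer is read from $\xi_{\Phi(i)}$, so she cannot change it. This use of a neighbor follows~\cite{HA18}. Root the tree. An edge is \emph{disputed} if its ends quote different copies of a variable, or if it equals $\{i,\Phi(i)\}$ for some $i$ with $o_i\ne1$. A disputed edge between a child $i$ and her parent $j$ carries a fine of $1$. The parent pays it if $e_i^{\uparrow}=e_j^{\downarrow}$, and the child pays it otherwise. We set
\begin{equation}
\hat x_i(m)=o_ix_i,\qquad
\hat t_i(m)=t_i\mathbf 1\{o_i\ge1\}+p_ix_i\mathbf 1\{o_i=2\}+(\text{fines paid by } i).
\end{equation}
Both functions depend only on the messages in $\mathcal N[i]$, and taxes are never negative.

\subsection{The Interval Scheme}

Let $z$ maximize $\sum_i\log z_i$ over $P$, and put $a=z/2$. The first-order condition at $z$ gives
\begin{equation}\label{pf}
\sum_i y_i/a_i\le2N\qquad\text{for all } y\in P .
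\end{equation}
Fix an integer $1\le q\le N$, and let $r=\lceil N/q\rceil$ and $n=\lceil2r/q\rceil$.

The idea is to spend half of every capacity on the base rates $a$, which do not depend on $v$. By~\eqref{pf}, only the $r$ agents who value an increase most need individual attention. They are divided among at most $q$ intervals, and each interval separately allocates a share $1/(2q)$ of every capacity. A message then has to describe only about $N/q^2$ agents, and the welfare loss is a factor of order $q$.

Number the agents in depth-first order. A \emph{table} $T=(I,\eta,\pi)$ consists of an interval $I$ of at most $2r$ consecutive agents and vectors $\eta,\pi\in\mathbb Z_+^I$ such that
\begin{equation}\label{table}
\big|\{i\in I:(\eta_i,\pi_i)\ne(0,0)\}\big|\le n,\qquad
\sum_{i\in I}\pi_i\le r,\qquad
(a_i\eta_i)_{i\in I}\in\frac{P}{2q}.
\end{equation}
Vectors indexed by $I$ are extended by zeros. The \emph{cost} of the table is
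\[
\gamma(T)=\Big\lceil h\Big(\big(2\pi_i/(ra_i)\big)_{i\in I}\Big)\Big\rceil .
\]
A certificate will encode three things:
\begin{enumerate}
\item[(C1)] a number $w\in[1/(4N),R]$ that is an integer power of two;
\item[(C2)] at most $q$ tables whose intervals partition $\mathcal N$ and whose costs sum to at most $5q$;
\item[(C3)] nonnegative integers $\theta_i$ with $\sum_i\theta_i=N$.
\end{enumerate}
The offers are
\begin{equation}\label{offers}
x_i=a_i(1+\eta_i),\qquad t_i=\frac{w\theta_i}{2N},\qquad p_i=\frac{2w(1+\pi_i)}{ra_i}.
\end{equation}

To make (C1)--(C3) locally checkable, we use one variable $s_i=(w_i,T_i,\theta_i,\Theta_i,J_i,\Gamma_i)$ for each $i$. Here $w_i$ is as in (C1), $T_i$ is a table whose interval contains $i$, and the other entries are integers with $0\le\theta_i,\Theta_i\le N$, $1\le J_i\le q$ and $0\le\Gamma_i\le5q$. The variable $s_i$ is held along the tree path from $i$ to $i+1$, where $N+1$ means $1$. We let $\Phi(i)$ be the second agent on this path. With $\Theta_0=J_0=\Gamma_0=0$, agent $i$ checks the following.
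\begin{itemize}
\item $\Theta_i=\Theta_{i-1}+\theta_i$. Also $w_i=w_{i-1}$ if $i>1$, and $\Theta_i=N$ if $i=N$.
\item If $i>1$ and $i$ lies in the interval of $T_{i-1}$, then $(T_i,J_i,\Gamma_i)=(T_{i-1},J_{i-1},\Gamma_{i-1})$. Otherwise the interval of $T_i$ starts at $i$, $J_i=J_{i-1}+1$ and $\Gamma_i=\Gamma_{i-1}+\gamma(T_i)$.
\end{itemize}
The certificates of this scheme correspond exactly to the data (C1)--(C3), and the offer to $i$ is a function of $s_i$.

\section{Mechanism Properties}\label{props}

\begin{theorem}[Upper Bound]\label{upper}
Let $0<\rho\le1/19$. Every network and message tree admit a $\rho$-efficient mechanism with
\[
b_i=O\Big(d_i\big(\rho^2N\log(1/\rho)+\log N+\log\log R\big)\Big)\qquad\text{for all } i .
\]
Every agent has nonnegative utility at every NE, and all taxes are nonnegative at every message profile.
\end{theorem}

The average degree of a tree is below $2$, so $B/N$ obeys the same bound without the factor $d_i$. The proof rests on three lemmas.

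\begin{lemma}[From Certificates to Equilibria]\label{game}
The mechanism of an $\alpha$-sound and complete scheme is $1/(1+\alpha)$-efficient, and all utilities are nonnegative at its NE.
\end{lemma}

This settles the incentives. The next two lemmas involve no game.

\begin{lemma}[Soundness and Size]\label{size}
The interval scheme is $18q$-sound. Each $s_i$ can be written with $O\big(Nq^{-2}\log(q+1)+\log N+\log\log R\big)$ bits.
\end{lemma}

The links enter the scheme only through $P$, which is public. This is why $L$ does not appear in the bound.

\begin{lemma}[Completeness]\label{compl}
The interval scheme is complete.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $q=\min\{N,\lfloor1/(19\rho)\rfloor\}$. By Lemmas~\ref{game}--\ref{compl}, the efficiency is at least $1/(1+18q)\ge\rho$, and equilibrium utilities are nonnegative. Either $q=N$ or $q\ge1/(38\rho)$. In both cases each variable takes $O(\rho^2N\log(1/\rho)+\log N+\log\log R)$ bits.

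The agents below any edge have consecutive depth-first numbers. Each edge therefore lies on exactly two of the $N$ paths from $j$ to $j+1$. Thus agent $i$ holds at most $2d_i$ variables, and the rest of her message takes four bits.
\end{proof}

\section{Lower Bounds}\label{lower}

In the \emph{interleaved network} with $K\ge2$ groups, all agents use one link of capacity $1$, the message tree is the path $1,2,\dots,N$, and agent $i$ belongs to group $i \bmod K$.

\begin{theorem}[One Link]\label{single}
\emph{(a)} For every $N\ge2$ and $0<\rho\le1$, there is an interleaved network on which every $\rho$-efficient mechanism has
\[
B\ge\frac{\rho^2N^2}{98}-2N .
\]
\emph{(b)} Fix an integer $G\ge2$ and $\rho>1/G$. On the interleaved network with $N=GK$ agents, every $\rho$-efficient mechanism has $B\ge(\log(\rho G)-o(1))N^2/(8G^2)$ as $K\to\infty$.
\end{theorem}

In part (b), the optimal allocation divided by $G$ retains $W^*/G$ and fits on the link even if every agent receives a separate stream. Guaranteeing any larger fraction takes quadratically many bits.

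\begin{theorem}[Arbitrary Message Graphs]\label{anygraph}
For every $N\ge2$ and $0<\rho\le1$, there is a unicast network, possibly with exponentially many links, with the following property. For every message graph and every $\rho$-efficient mechanism on it,
\[
\max_i\sum_{j\in\mathcal N[i]}b_j\ \ge\ \frac{\rho^2N}{100}-2\log N-4 .
\]
\end{theorem}

The worst-case length of the longest message in Theorem~\ref{upper} is therefore optimal, up to logarithmic terms, on every connected graph of bounded degree.

All our lower bounds use just two valuations. Let $f(x)=x/(N^2(1+x))$. For $S\subseteq\mathcal N$, the profile $v^S$ gives the valuation $x+f(x)$ to the agents in $S$ and $f(x)$ to the others. Write $x(S)=\sum_{i\in S}x_i$ and $X(S)=\max_{x\in P}x(S)$. Under $v^S$,
\begin{equation}\label{test}
x(S)\le W(x)\le x(S)+1/N .
\end{equation}
Every set $S$ used below has $1\le X(S)\le N$, so $v^S$ is admissible.

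\begin{lemma}[Gluing]\label{glue}
Let $V_1,\dots,V_G$ partition $\mathcal N$, and let $m^j$ be a NE for the profile $v^j$. Suppose that $m^j$ and $m^{j'}$ agree at both ends of every edge between $V_j$ and $V_{j'}$. Then the message profile equal to $m^j$ on each $V_j$ is a NE for the valuation profile equal to $v^j$ on each $V_j$. It gives each $i\in V_j$ the rate $\hat x_i(m^j)$.
\end{lemma}

Call $b_i+b_j$ the \emph{weight} of the edge $\{i,j\}$. If the edges between the parts have little weight, many equilibria can be glued. The resulting equilibrium may then overlook a group with many eager members.

\begin{lemma}[Cut Bound]\label{cut}
Cut the path of an interleaved network into $G$ intervals, each containing a member of each of $\kappa\ge1$ fixed groups. For every $\rho$-efficient mechanism and every integer $E\ge1$, the total weight $\beta$ of the cut edges satisfies
\[
\beta\ \ge\ \kappa\log\frac{\rho G}{1+G/E+1/N}-E-G .
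\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{single}]
The weights of all edges of the path sum to at most $2B$.

(a) We may assume $\rho^2N>196$. Let $G=\lceil5/\rho\rceil$ and $K=\lfloor N/(G+1)\rfloor$. Then $K\ge\rho N/7-1\ge2$. For each $u\in\{0,\dots,K-1\}$, cut the path after the agents $u+K,u+2K,\dots,u+(G-1)K$. Each interval has at least $K$ agents and so meets every group. Lemma~\ref{cut} with $\kappa=K$ and $E=G$ gives $\beta\ge K-2G$. Different values of $u$ cut disjoint sets of edges. Hence
\[
B\ge\frac{K(K-2G)}2\ge\frac{K^2}2-N\ge\frac{\rho^2N^2}{98}-2N .
\]

(b) Let $\kappa=\lfloor K/2\rfloor$. For each $u\in\{\kappa,\dots,K\}$, cut after the agents $u,u+K,\dots,u+(G-2)K$. The $j$th interval contains the agents $(j-1)K+1,\dots,(j-1)K+\kappa$. Lemma~\ref{cut} with $E=\lceil\sqrt N\rceil$ gives $\beta\ge(\log(\rho G)-o(1))K/2$. There are at least $K/2$ values of $u$, and they cut disjoint sets of edges. Thus $B\ge(\log(\rho G)-o(1))K^2/8$.
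\end{proof}

\begin{proof}[Proof of Theorem~\ref{anygraph}]
We may assume $\rho^2N>400$. Let $Q=\lceil9/\rho\rceil\le10/\rho$ and $s=\lfloor N/Q\rfloor$. Take $s$ disjoint sets of $Q$ agents. A \emph{transversal} contains one agent from each of them. If $Y$ is the size of the intersection of a uniformly random transversal with a fixed one, then $\mathbb E3^Y=(1+2/Q)^s$. Hence $\Pr[Y\ge3s/Q]\le(e^2/27)^{s/Q}\le2^{-s/Q}$. Greedy selection gives a family $\mathcal F$ of at least $2^{s/Q}$ transversals whose pairwise intersections have size less than $3s/Q$.

For each $\mathcal E\subseteq\mathcal F$, define a unicast network as follows. One link of capacity $Q/3$ is used by everybody. For each $S\in\mathcal E$, a link of capacity $1$ is used by the agents in $S$. Then $X(S)=1$ for $S\in\mathcal E$. For $S\in\mathcal F\setminus\mathcal E$ we have $X(S)=Q/3$, because each member of $S$ can receive $Q/(3s)$.

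Suppose that each of these networks has a graph and a $\rho$-efficient mechanism with $\sum_{j\in\mathcal N[i]}b_j\le\beta$ for all $i$, where $\beta$ is an integer. By duplicating messages we may take $\mathcal M_i=\{0,1\}^{b_i}$. The \emph{signature} of a mechanism lists its graph, its lengths $b_i$, and three items for every $i$ and every profile of messages on $\mathcal N[i]$. These are whether $m_i$ is a best response for the valuation $f(x)$, whether it is one for $x+f(x)$, and the integer $\min\{N^2,\lfloor N\hat x_i\rfloor\}$. The number of signatures is at most
\[
2^{N^2}(\beta+1)^N(8N^2)^{N2^\beta}\le2^{5N^22^\beta}.
\]

Suppose that the mechanisms for $\mathcal E$ and $\mathcal E'$ have the same signature and that $S\in\mathcal E'\setminus\mathcal E$. Take a NE of the first for $v^S$. Its rates are at most $Q/3\le N$, and~\eqref{test} gives $x(S)\ge\rho Q/3-1/N\ge3-1/N$. The same profile is a NE of the second mechanism, with rates $x'_i\ge x_i-1/N$. Then $x'(S)\ge2-1/N>1$, which is infeasible for $\mathcal E'$.

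All $2^{|\mathcal F|}$ signatures are therefore distinct, and
\begin{equation}\label{code}
\beta\ge\log|\mathcal F|-2\log N-3 .
\end{equation}
Finally, $\log|\mathcal F|\ge s/Q\ge\rho^2N/100-1$.
\end{proof}

\begin{corollary}[Square-Root Law]\label{law}
Let $2N\le R\le2^N$. Let $\rho(N,b)$ be the supremum of the $\rho$ such that every network and message tree on $N$ agents admit a $\rho$-efficient mechanism with $B\le bN$. There are constants $c,C>0$ such that, for $C\log N\le b\le N$,
\[
c\sqrt{\frac{b}{N\log(2N/b)}}\ \le\ \rho(N,b)\ \le\ 10\sqrt{\frac{b+2}{N}} .
\]
\end{corollary}

\begin{proof}
The right inequality follows from Theorem~\ref{single}(a). If $\rho$ equals the left side and $c\le1/19$, then $\rho\le1/19$ and $\rho^2N\log(1/\rho)\le c^2(1+\log(1/c))b$. Theorem~\ref{upper} gives $B\le bN$ when $c$ is small and $C$ is large.
\end{proof}

\section{The Value of the Assumptions on the Message Network}\label{assume}

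The main mechanism of~\cite{HA18} needs the first of the following conditions, and its extension needs only the second.

\begin{assumption}\label{a1}
The users of each link induce a connected subtree, and Assumption~\ref{a2} holds.
\end{assumption}

\begin{assumption}\label{a2}
For each link $l$ and each $k\in\mathcal K^l$, the set $\mathcal G_k^l$ contains a leader $c(k,l)$ adjacent to all its other members.
\end{assumption}

\begin{theorem}[Networks with Leaders]\label{leaders}
\emph{(a)} Let $0<\rho\le1/27$. Under Assumption~\ref{a2}, every network with $L$ links admits a $\rho$-efficient mechanism with
\[
B=O\Big(N\big((1+\min\{\rho L,\rho^2N\})\log N+\log\log R\big)\Big).
\]
Its taxes are nonnegative, and so are its equilibrium utilities.

\emph{(b)} For all $N\ge2$, $L\ge1$ and $0<\rho\le1$, there are a unicast network with at most $L$ links and a tree of maximum degree at most $3$, satisfying Assumption~\ref{a1}, on which every $\rho$-efficient mechanism has
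\[
B\ge\frac{N\min\{\rho L,\rho^2N\}}{38400}-N .
\]
\end{theorem}

For the upper bound, we add up the capacity constraints in bundles of $q$. The summary messages of~\cite{HA18} are then needed once per bundle rather than once per link.

\begin{lemma}[Bundling]\label{bundle}
Under Assumption~\ref{a2}, for every integer $1\le q\le N$ there is a complete and $26q$-sound scheme in which agent $i$ holds $O(d_i\lceil L/q\rceil\log N+\log\log R)$ bits.
\end{lemma}

For the lower bound, we use a \emph{comb network}. Its tree consists of a path of $\lceil N/2\rceil$ spine agents, with one leaf attached to each of the first $\lfloor N/2\rfloor$. It is unicast and has $K$ links of capacity $1$. Spine agents use all links, and the $i$th leaf uses only link $i \bmod K$. Assumption~\ref{a1} holds.

\begin{lemma}[Cut Bound for the Comb]\label{comb}
Let $K=3Gs$ for integers $G\ge8/\rho$ and $s\ge1$. Cut $G-1$ spine edges so that each of the $G$ parts contains a leaf on every link. For every $\rho$-efficient mechanism, the cut edges have total weight at least $K/12$.
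\end{lemma}

\begin{proof}[Proof of Theorem~\ref{leaders}]
(a) We have $\rho^2N\log(1/\rho)\le1+\rho^2N\log N$, as one sees by treating $\rho\le1/N$ and $\rho>1/N$ separately. So Theorem~\ref{upper} proves the claim when $\rho N\le L$. Otherwise $\rho>1/N$, and Lemmas~\ref{game} and~\ref{bundle} apply with $q=\lfloor1/(27\rho)\rfloor$. The efficiency is at least $1/(1+26q)\ge\rho$, and $\lceil L/q\rceil\le54\rho L+1$.

(b) We may assume $\rho N\ge40$. Put
\[
G=\lceil8/\rho\rceil,\qquad D=\Big\lfloor\frac N{2(G+1)}\Big\rfloor\ge\frac{\rho N}{40},\qquad K=3G\Big\lfloor\frac{\min\{L,D\}}{3G}\Big\rfloor .
\]
It suffices to show $B\ge D\min\{L,D\}/24-N$. Since $K\ge\min\{L,D\}-3G$ and $DG\le N$, this follows from $B\ge DK/24$. If $K=0$, there is nothing to prove. Otherwise take the comb with $K$ links. For each $u\in\{0,\dots,D-1\}$, cut the spine after the positions $u+D,\dots,u+(G-1)D$. Each part has at least $D\ge K$ consecutive leaves, so Lemma~\ref{comb} applies. The $D$ cuts are disjoint, and the spine edges have total weight at most $2B$. Thus $2B\ge DK/12$.
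\end{proof}

\section{Conclusion}\label{concl}

For $\rho\le1/27$ and up to logarithmic terms, a fraction $\rho$ of the optimal multicast welfare costs $\rho^2N$ bits per agent in the worst case, whether the network has one link or exponentially many. Group leaders reduce this to $\min\{\rho L,\rho^2N\}$. So at any fixed efficiency, short messages require some restriction such as Assumption~\ref{a2}, and for $L\le N$ even Assumption~\ref{a1} does not remove the factor $L$.

Theorems~\ref{single} and~\ref{leaders}(b) also cover real messages that neighbors read with $\tau$ bits per coordinate. Lemma~\ref{glue} needs only the transmitted values to agree, so the same proofs apply with $B$ replaced by $\tau$ times the total dimension.

Our mechanisms have limitations. They are constructed only for $\rho\le1/19$, and they use a modulo game, so we claim nothing about mixed equilibria or learning. A factor $\log(1/\rho)$ also separates Theorem~\ref{upper} from the lower bounds. Removing it from that theorem would have a consequence in coding theory. Inequality~\eqref{code} holds for every $Q$-ary code of length $s$ whose words agree in fewer than $3s/Q$ places. A bound $b_i=O(\rho^2N+\log N)$ on paths would thus limit such codes to $2^{O(s/Q)}$ words, for large $Q$ and $s\to\infty$. The Gilbert--Varshamov rate would then be optimal up to a constant factor in this regime, which to our knowledge is open.

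\begin{thebibliography}{99}
\bibitem{HA18} N. Heydaribeni and A. Anastasopoulos, ``Distributed mechanism design for multicast transmission,'' arXiv:1803.08111, 2018.
\bibitem{SA17} A. Sinha and A. Anastasopoulos, ``Distributed mechanism design with learning guarantees,'' arXiv:1703.05641, 2017.
\bibitem{HA19} N. Heydaribeni and A. Anastasopoulos, ``Distributed mechanism design for network resource allocation problems,'' arXiv:1904.01222, 2019.
\bibitem{MR98} T. Marschak and S. Reichelstein, ``Network mechanisms, informational efficiency, and hierarchies,'' \emph{J. Economic Theory}, vol.~79, pp.~106--141, 1998.
\bibitem{NS06} N. Nisan and I. Segal, ``The communication requirements of efficient allocations and supporting prices,'' \emph{J. Economic Theory}, vol.~129, 2006.
\bibitem{FKSS03} J. Feigenbaum, A. Krishnamurthy, R. Sami, and S. Shenker, ``Hardness results for multicast cost sharing,'' \emph{Theoretical Computer Science}, vol.~304, 2003.
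\bibitem{CLRRW} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, ``Coordination complexity: Small information coordinating large populations,'' arXiv:1508.03735, 2015.
\bibitem{KKP10} A. Korman, S. Kutten, and D. Peleg, ``Proof labeling schemes,'' \emph{Distributed Computing}, vol.~22, 2010.
\bibitem{Saijo88} T. Saijo, ``Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation,'' \emph{Econometrica}, vol.~56, 1988.
\bibitem{Kelly97} F. Kelly, ``Charging and rate control for elastic traffic,'' \emph{European Trans. Telecommunications}, vol.~8, 1997.
\bibitem{Loz69} G. Ya. Lozanovskii, ``On some Banach lattices,'' \emph{Siberian Mathematical J.}, vol.~10, 1969.
\bibitem{AMS99} N. Alon, Y. Matias, and M. Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{J. Computer and System Sciences}, vol.~58, 1999.
\bibitem{KPW21} A. Kamath, E. Price, and D. P. Woodruff, ``A simple proof of a new set disjointness with applications to data streams,'' arXiv:2105.11338, 2021.
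\bibitem{CK16} A. Chakrabarti and S. Kale, ``Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics,'' in \emph{Proc. FOCS}, 2016.
\bibitem{BDFKNR12} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden, ``Sketching valuation functions,'' in \emph{Proc. SODA}, 2012.
\bibitem{Bar14} A. Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' \emph{Int. Mathematics Research Notices}, 2014.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{game}]
\emph{Existence.} Let all agents quote a certificate satisfying~\eqref{complete}, with $o_i=1$ and arbitrary bits. No edge is disputed. A deviation by $i$ leaves her offer unchanged, so it gives her one of the three options, possibly with fines. By~\eqref{complete} and concavity,
\begin{equation}\label{accept}
v_i(x_i)\ge t_i\qquad\text{and}\qquad v_i(2x_i)-v_i(x_i)\le p_ix_i .
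\end{equation}
Accepting is therefore optimal, and the profile is a NE.

\emph{No disputes at a NE.} The bits affect only who pays the fines. On a disputed edge the child must match her parent's bit, since otherwise she gains by flipping $e^\uparrow$. So a parent pays the fine on every disputed edge to a child. If there is such an edge, she gains by flipping $e^\downarrow$. Hence no edge is disputed, and every $o_i$ equals $1$. The holders of each variable are connected, so all copies agree and form a certificate.

\emph{Efficiency.} If agent $i$ changes $o_i$, only the edge $\{i,\Phi(i)\}$ becomes disputed. She can at the same time set her bit so that $\Phi(i)$ pays the fine. Thus~\eqref{accept} holds at every NE, and utilities are nonnegative. It follows that
\[
v_i(y)\le v_i(x_i)+p_iy\qquad\text{for all } y\ge0 .
\]
For $y\le x_i$ this is monotonicity. For $x_i\le y\le2x_i$, use $v_i(y)\le v_i(2x_i)\le v_i(x_i)+p_ix_i$. For $y\ge2x_i$, concavity gives $v_i(y)-v_i(x_i)\le p_i(y-x_i)$. By~\eqref{sound}, $x\in P$ and
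\[
W^*\le W(x)+h(p)\le W(x)+\alpha\sum_it_i\le(1+\alpha)W(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{size}]
The vector $x$ is the sum of $a\in P/2$ and at most $q$ vectors in $P/(2q)$, so $x\in P$. The function $h$ is subadditive. By~\eqref{pf}, \eqref{offers} and (C2),
\[
h(p)\le\frac{2w}{r}\cdot2N+w\sum_T\gamma(T)\le9qw .
\]
By (C3), $\sum_it_i=w/2$. So the scheme is $18q$-sound.

A table has at most $N^2$ possible intervals. Given the interval, the set of agents with $(\eta_i,\pi_i)\ne(0,0)$ can be chosen in at most $\binom{2r+n}{n}$ ways. By~\eqref{pf} and~\eqref{table}, $\sum_i\eta_i\le N/q\le r$. So $\eta$ and $\pi$ can each be chosen on this set in at most $\binom{r+n}{n}$ ways. Since $n\ge2r/q$, there are at most $N^2(e(q+1))^{3n}$ tables. Also $n\le2N/q^2+3$ and $q\le N$. The other entries of $s_i$ take $O(\log N+\log\log R)$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{compl}]
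Fix an admissible $v$. Let $H$ be a set of $r$ agents with the largest values of $a_iv_i'(a_i)$.

\emph{Intervals.} Scan the agents in order, and close the current interval as soon as it has $2r$ agents or $n$ members of $H$. Call the resulting nonempty intervals $I_1,\dots,I_J$. The numbers $|I_j|/(2r)+|I_j\cap H|/n$ sum to $N/(2r)+r/n\le q$. They are all positive, and they are at least $1$ for $j<J$. Hence $J\le q$.

\emph{Rates.} Let $y^j$ maximize $W$ over the vectors of $P/(2q)$ supported on $I_j\cap H$. For $i\in I_j$, set $\eta_i=\lfloor y_i^j/a_i\rfloor$. Then $(a_i\eta_i)_{i\in I_j}\in P/(2q)$, and
\[
x_i=a_i(1+\eta_i)\ge\max\{a_i,y_i^j\}.
\]
As in the previous proof, $x\in P$, so $W(x)\le R$. By~\eqref{pf}, every vector of $P$ is at most $2Na$. Hence $W(x)\ge W(a)\ge W^*/(2N)\ge1/(2N)$. The power of two $w$ with $w\le W(x)<2w$ therefore satisfies (C1).

\emph{Prices.} Set $\pi_i=\lfloor ra_iv_i'(x_i)/(2w)\rfloor$. Then $p_i\ge v_i'(x_i)$. Since $a_iv_i'(x_i)\le v_i(x_i)$, we have $\sum_i\pi_i\le rW(x)/(2w)<r$. If $i\notin H$, then $\eta_i=0$, $x_i=a_i$ and
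\[
ra_iv_i'(a_i)\le\sum_{i'\in H}a_{i'}v_{i'}'(a_{i'})\le W(a)<2w ,
\]
so $\pi_i=0$. Thus each $I_j$, with the restrictions of $\eta$ and $\pi$, is a table $T^j$.

\emph{Costs.} Let $y\in P$. The restriction of $y/(2q)$ to $I_j\cap H$ is feasible in the problem defining $y^j$. The first-order condition at $y^j$ gives
\[
\sum_{i\in I_j\cap H}v_i'(y_i^j)\,y_i\le2q\sum_{i\in I_j\cap H}v_i'(y_i^j)\,y_i^j\le2q\sum_{i\in I_j}v_i(x_i).
\]
Moreover, $2\pi_i/(ra_i)\le v_i'(x_i)/w\le v_i'(y_i^j)/w$ for $i\in I_j\cap H$. It follows that $\gamma(T^j)\le1+(2q/w)\sum_{i\in I_j}v_i(x_i)$. The costs sum to at most $q+2qW(x)/w\le5q$, which is (C2).

\emph{Payments.} We have $\sum_i\lfloor2Nv_i(x_i)/w\rfloor\ge2NW(x)/w-N\ge N$. Choose integers $0\le\theta_i\le\lfloor2Nv_i(x_i)/w\rfloor$ with sum $N$. Then (C3) holds and $t_i\le v_i(x_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{glue}]
For $i\in V_j$, the glued profile coincides with $m^j$ on $\mathcal N[i]$. Agent $i$ has the same valuation, the same outcome and the same outcomes of deviations as in $m^j$. So she is still playing a best response.
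\end{proof}

\begin{proof}[Proof of Lemma~\ref{cut}]
Let the intervals be $V_1,\dots,V_G$, number the fixed groups $1,\dots,\kappa$, and pick a member $i(j,k)\in V_j$ of group $k$. For $\sigma\in\{1,\dots,G\}^\kappa$, let $S_\sigma=\{i(\sigma_k,k):1\le k\le\kappa\}$. Its members belong to different groups, so $X(S_\sigma)=1$. Fix a NE $m^\sigma$ for $v^{S_\sigma}$, with rates $x^\sigma$.

Label $\sigma$ by the messages of $m^\sigma$ at the ends of the cut edges and by the integers $\lfloor E\,x^\sigma(S_\sigma\cap V_j)\rfloor$, $1\le j\le G$. By feasibility these integers sum to at most $E$. So there are at most $2^\beta\binom{E+G}{G}\le2^{\beta+E+G}$ labels.

Let $\mathcal C$ be a nonempty class of vectors with the same label, and let $Z_k=\{\sigma_k:\sigma\in\mathcal C\}$. Fix $k$. For each $j$, choose $\sigma^j\in\mathcal C$, with $\sigma^j_k=j$ whenever $j\in Z_k$. By Lemma~\ref{glue}, the profiles $m^{\sigma^j}$ glue to a NE for $v^S$, where $S=\bigcup_j(S_{\sigma^j}\cap V_j)$. The labels agree, so its rates satisfy $x(S)\le(E+G)/E$. On the other hand, $S$ contains $|Z_k|$ members of group $k$, who can all receive rate $1$. Hence $X(S)\ge|Z_k|\ge1$. Efficiency and~\eqref{test} give
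\[
\rho|Z_k|\le1+G/E+1/N .
\]
This holds for every $k$, and $|\mathcal C|\le\prod_k|Z_k|$. Therefore
\[
G^\kappa\le2^{\beta+E+G}\Big(\frac{1+G/E+1/N}{\rho}\Big)^\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bundle}]
Partition the links into $s=\lceil L/q\rceil$ bundles $\Lambda_1,\dots,\Lambda_s$ of size at most $q$. Define
\[
F_{u,j}(y)=\sum_{l\in\Lambda_u}\frac1{c^l}\sum_{k:\,c(k,l)=j}\ \max_{i\in\mathcal G_k^l}y_i,\qquad F_u=\sum_{j\in\mathcal N}F_{u,j}.
\]
By Assumption~\ref{a2}, $F_{u,j}$ depends only on the coordinates in $\mathcal N[j]$. Let $P'=\{y\ge0:F_u(y)\le1/2\text{ for all }u\}$. Then $2P'\subseteq P\subseteq2qP'$. In this proof, $a$ is half of the maximizer of $\sum_i\log z_i$ over $P'$, so~\eqref{pf} holds on $P'$.

\emph{Variables.} Root the tree. All variables except $w$ are nonnegative integers.
\begin{itemize}
\item Everybody holds a power of two $w\in[1/(8qN),R]$ and a vector $(\lambda_1,\dots,\lambda_s)$ with sum at most $9s$.
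\item The agents in $\mathcal N[i]$ hold $\eta_i\le N$, $\theta_i\le N$ and $\pi_i\le2N^3$.
\item For $j\in\mathcal N[i]$, agents $i$ and $j$ hold $\pi_{ij}\le2N^2$.
\item Agent $i$ and her parent, if any, hold $\Theta_i\le N$ and $\Gamma_{i,u}\le2N$ for $1\le u\le s$.
\end{itemize}
There are at most $2^{10s}$ vectors $\lambda$, so the stated size bound holds. Let $\Phi(i)$ be any neighbor of $i$. The offers are
\[
x_i=a_i(1+\eta_i),\qquad t_i=\frac{w\theta_i}{2N},\qquad p_i=\frac{w(N+\pi_i)}{N^2a_i}.
\]

\emph{Constraints.} The root checks that her value of $\Theta$ is $N$. Each agent $j$ checks that
\[
\pi_j=\sum_{i\in\mathcal N[j]}\pi_{ji},\qquad
\Theta_j=\theta_j+\sum_{i\text{ child of }j}\Theta_i,\qquad
\Gamma_{j,u}=\lceil2NF_{u,j}(x)\rceil+\sum_{i\text{ child of }j}\Gamma_{i,u}
\]
for all $u$, and that
\begin{equation}\label{dual}
\sum_{i\in\mathcal N[j]}\frac{\pi_{ij}\,y_i}{N^2a_i}\le\frac1s\sum_u\lambda_uF_{u,j}(y)\qquad\text{for all } y\ge0 .
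\end{equation}

\emph{Soundness.} The values of $\Gamma$ at the root show that $F_u(x)\le1$ for all $u$, so $x\in P$. For $y\in P'$, summing~\eqref{dual} over $j$ and using~\eqref{pf} gives $p\cdot y\le2w+9w/2$. Hence $h(p)\le13qw=26q\sum_it_i$.

\emph{Completeness.} Let $\bar y$ maximize $W$ over $P'/2$. Set $\eta_i=\lfloor\bar y_i/a_i\rfloor$, which is at most $N$ by~\eqref{pf}. Then $\max\{a_i,\bar y_i\}\le x_i\le a_i+\bar y_i$, so $x\in P'$. It follows that $\sum_j\lceil2NF_{u,j}(x)\rceil\le2N$, and the sums $\Gamma_{j,u}$ are in range. Every vector of $P$ is at most $4qNa$, so $1/(4qN)\le W(x)\le R$. Choose $w$ with $w\le W(x)<2w$, and choose $\theta$ as in the proof of Lemma~\ref{compl}.

The KKT conditions at $\bar y$ give multipliers $\nu_u\ge0$ and subgradients $g^{u,j}$ of $F_{u,j}$ at $\bar y$ with the following properties. First, $\nu_u(F_u(\bar y)-1/4)=0$. Second, with $\mu_{ij}=\sum_u\nu_ug_i^{u,j}$, we have $v_i'(\bar y_i)\le\sum_j\mu_{ij}$, with equality if $\bar y_i>0$. As a function on $\mathbb R^N$, $F_{u,j}$ is a maximum of linear forms with nonnegative coefficients supported on $\mathcal N[j]$. So $g^{u,j}$ is nonnegative, is supported on $\mathcal N[j]$, and satisfies $g^{u,j}\cdot y\le F_{u,j}(y)$, with equality at $\bar y$. Therefore
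\[
\frac14\sum_u\nu_u=\sum_u\nu_uF_u(\bar y)=\sum_iv_i'(\bar y_i)\bar y_i\le W(x)<2w .
\]
Set $\lambda_u=\lceil s\nu_u/w\rceil$, $\pi_{ij}=\min\{2N^2,\lfloor N^2a_i\mu_{ij}/w\rfloor\}$ and $\pi_i=\sum_j\pi_{ij}$. Then $\sum_u\lambda_u\le9s$, and~\eqref{dual} holds. If some $\pi_{ij}$ equals $2N^2$, then $p_i\ge2w/a_i>v_i'(x_i)$. Otherwise, rounding loses at most $|\mathcal N[i]|\le N$ in $\pi_i$, and $p_i\ge\sum_j\mu_{ij}\ge v_i'(\bar y_i)\ge v_i'(x_i)$. Thus~\eqref{complete} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{comb}]
Let the parts be $V_1,\dots,V_G$ in order. Let $\beta_j$ be the weight of the edge between $V_j$ and $V_{j+1}$, and let $\beta=\sum_j\beta_j$. Divide the links into $s$ classes of size $3G$, and let $\mathcal A$ be the family of sets with one link from each class. For $A\in\mathcal A$, let $S_A$ be the set of leaves whose link lies in $A$, so that $X(S_A)=s$. Fix a NE $m^A$ for $v^{S_A}$, with rates $x^A$.

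Draw $A_1$ uniformly from $\mathcal A$. Given $A_1,\dots,A_j$, draw $A_{j+1}$ uniformly among the sets $A$ for which $m^A$ agrees with $m^{A_j}$ at both ends of the $j$th cut edge. Each $A_j$ is uniform on $\mathcal A$. By Lemma~\ref{glue}, the profiles $m^{A_j}$ glue to a NE for $v^S$, where $S=\bigcup_j(S_{A_j}\cap V_j)$. Its rates $x$ satisfy
\[
\mathbb E\,x(S)=\sum_j\mathbb E\,x^{A_j}(S_{A_j}\cap V_j)=\mathbb E\,x^{A_1}(S_{A_1})\le s .
\]
Put $U_j=A_1\cup\dots\cup A_j$. Each part has a leaf on every link, so $X(S)=|U_G|$. Efficiency and~\eqref{test} give
\begin{equation}\label{small}
\mathbb E|U_G|\le\frac{s+1/N}{\rho}\le\frac{Gs}4 .
\end{equation}

We now bound $\mathbb E|U_G|$ from below. For a fixed set $U$ of at most $Gs$ links and a uniform $A\in\mathcal A$, independence across the classes gives
\[
\mathbb E\,2^{|A\cap U|}\le e^{|U|/(3G)}\le e^{s/3}\le2^{s/2}.
\]
Given $A_1,\dots,A_j$, the set $A_{j+1}$ is uniform on a subfamily of $\mathcal A$ of some density $\delta_j$. By Jensen's inequality,
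\[
\mathbb E\big[\,|A_{j+1}\cap U_j|\ \big|\ A_1,\dots,A_j\big]\le\frac s2+\log\frac1{\delta_j}.
\]
Since $A_j$ is uniform, $\mathbb E\log(1/\delta_j)$ is the entropy of the two messages of $m^{A_j}$ at the $j$th cut edge. It is at most $\beta_j$. Summing over $j$ gives $\mathbb E|U_G|\ge Gs/2-\beta$. With~\eqref{small}, this yields $\beta\ge Gs/4=K/12$.
\end{proof}

\end{document}
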